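# Missing values in low-rank signal estimation: When does the least-squares estimate exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal of rank at most $r$ is estimated by weighted least squares from a real time series of length $N$, in which $m>2r$ values are observed. We ask which patterns of missing values keep this problem solvable. It is proved that a solution exists for all data if and only if the first $r$ and the last $r$ values are observed. These $2r$ values bound the whole signal, and for fixed $r$ the best constant is asymptotic to $(2N/\pi)^{r-1}/(r-1)!$. For Gaussian data, one gap of any length and position leaves the problem solvable almost surely, whereas deleting only the first and the third values makes it unsolvable with positive probability. If the first gap starts among the first $r$ positions and is followed by $2r$ consecutive observations, then the first imputed value has no finite mean. In particular, the maximum likelihood forecast of a series without gaps exists almost surely but has no expectation.

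## 1. Introduction

Suppose that a noisy signal is recorded at some of the times $0,\dots,N-1$:
$$
x_n=s_n+\epsilon_n,\qquad n\in\Omega=\{n_1<\dots<n_m\}.
$$
The signal $\mathsf S=(s_0,\dots,s_{N-1})^{\mathrm T}$ is real and has rank at most $r$, where $r\ge1$. This means that it satisfies a generalized linear recurrence relation (GLRR) of order $r$,
$$
a_0s_n+a_1s_{n+1}+\dots+a_rs_{n+r}=0,\qquad 0\le n<N-r,
$$
with a non-zero polynomial $a(z)=\sum_k a_kz^k$. As in Zvonarev and Golyandina [1], $\mathcal Z(a)$ denotes the space of solutions and $\overline{\mathcal D_r}=\bigcup_a\mathcal Z(a)$. The model has $2r$ parameters, and **we assume throughout that $m>2r$**.

Let $\mathsf X\in\mathbb R^\Omega$ be the data, let $\mathsf S_\Omega$ be the restriction of $\mathsf S$ to $\Omega$, and let $\mathbf W$ be any positive definite $m\times m$ matrix. The signal, including its missing values, is estimated by solving
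$$
\min_{\mathsf S\in\overline{\mathcal D_r}}\|\mathsf X-\mathsf S_\Omega\|_{\mathbf W}.\tag{1.1}
$$
For centered Gaussian noise with covariance $\mathbf W^{-1}$, this is maximum likelihood estimation. Forecasting is the case where the last values are missing.

Although $\overline{\mathcal D_r}$ is closed, the minimum in (1.1) need not be attained, because a minimizing sequence can grow without bound inside a gap. An example with $r=1$ and the last value missing is given in [1, Section 3.1.1]. We ask *which sets $\Omega$ allow this to happen, and whether random data can be affected*.

**Known results on solvability.** Algorithms for (1.1) are developed in [1, 2, 3]; see also the review [4]. The minimal-rank extension of an exactly known series is classical [5, 6], and so is the possible non-existence of best exponential sums on a finite set [7].

For complex data and complex signals, the general theorem of Qi, Michałek and Lim [9, Corollary 4.6] gives solvability for almost all data. They point out that their theorem fails over the reals, where a cusp can be the nearest point for an open set of data. Non-existence on an open set was found for real tensors by de Silva and Lim [8]. These results do not identify the patterns $\Omega$ for which (1.1) is solvable, and we know of no earlier criterion.

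**The obtained results.** None of the following conditions depends on $\mathbf W$.

1. Problem (1.1) is solvable for all data if and only if the first $r$ and the last $r$ values are observed. The same condition is necessary and sufficient for the estimate to have all moments under Gaussian noise (Theorem 3.2). Nothing is assumed about $\Omega$ except $m>2r$.
2. These $2r$ values bound the signal uniformly in its characteristic roots. We find the asymptotically best constant for fixed $r$ (Theorem 3.1).
3. With one gap, (1.1) is solvable for almost all data. More generally, it suffices that at most one gap precede the $2r$-th observation, counted from each end (Theorem 4.1). The number $2r$ cannot be lowered, and two missing values can already produce an open set of unsolvable data (Theorem 4.2).
4. Let the first gap be $\{p,\dots,M-1\}$ with $p<r$, and let $2r$ consecutive observations follow it. Under Gaussian noise, the estimate of $s_p$ exceeds $R$ in modulus with probability at least $cR^{-(p+1)/M}$ (Theorem 4.3).

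**Structure of the paper.** Section 2 studies zeros and limits of low-rank series. Section 3 treats solvability for all data, and Section 4 treats random data. Section 5 contains the conclusion. The longer proofs are collected in the appendix.

**Main notation.** Intervals $[k,l)$ consist of integers. A *gap* is a maximal interval of missing times; it may touch an end of the series.

We put $\mathcal V_k=\{\mathsf S_\Omega:\mathsf S\in\overline{\mathcal D_k}\}$. The closures of these sets satisfy $\overline{\mathcal V_i}+\overline{\mathcal V_k}\subset\overline{\mathcal V_{i+k}}$.

For $\mathcal A\subset\Omega$, $\mathbb R^{\mathcal A}$ is the span of the basis vectors $\mathbf e_n$, $n\in\mathcal A$. The spaces $\mathcal L_d$ and $\mathcal L'_d$ correspond to the first and the last $d$ observed times.

Unmarked norms and inner products on $\mathbb R^\Omega$ are given by $\mathbf W$. *Gaussian data* have an arbitrary mean and a non-degenerate covariance. Time reversal preserves $\overline{\mathcal D_r}$, so each statement has a mirror version. Indices of sequences are omitted.

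## 2. Low-rank series at the observed times

### 2.1. Linear recurrence relations

We use two known facts. First, write a GLRR of order $r$ as $a=z^i\beta$, where $\beta(0)\ne0$ and $\deg\beta=r-i-l$. We say that $a$ has $l$ roots at infinity. For every length $N\ge r$,
$$
\mathcal Z(a)=\operatorname{span}(\mathbf e_0,\dots,\mathbf e_{i-1})\oplus\mathcal Z(\beta)\oplus\operatorname{span}(\mathbf e_{N-l},\dots,\mathbf e_{N-1}).\tag{2.1}
$$
Here $\beta$ is a recurrence of order $\deg\beta$. Its solutions are the sums $\sum_kP_k(n)t_k^n$ over its roots $t_k$, with $\deg P_k$ less than the multiplicity of $t_k$; see [5] and [4, Theorem 3.2].

Second, let $\mathcal C_\rho$, $0\le\rho\le r$, be the set of series whose minimal GLRR has order $\rho$ and is given by a monic polynomial $\beta$ of degree $\rho$ with $\beta(0)\ne0$. This is a manifold of dimension $2\rho$, with $\beta$ and the first $\rho$ values as coordinates. Its tangent space is $\mathcal Z(\beta^2)$ [1, Theorem 2.3]. In particular, a tangent vector with $2\rho$ consecutive zeros is zero.

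### 2.2. Zeros of low-rank series

**Lemma 2.1.** *If $\mathsf S\in\overline{\mathcal D_r}$ vanishes at $r$ consecutive terms of an arithmetic progression, then it vanishes at all terms of this progression in $[r,N-r)$.*

*Proof.* Let $\kappa$ be the step of the progression. The component of $\mathsf S$ in $\mathcal Z(\beta)$, see (2.1), vanishes at $r-i-l=\deg\beta$ consecutive terms. Along the progression it satisfies a recurrence of that order with the non-zero roots $t_k^\kappa$. Hence it vanishes at all terms. ∎

For arbitrary times, $r$ zeros need not force further ones. However, they always lower the dimension of the model by at least $r$.

**Lemma 2.2.** *For any set $\mathcal B$ of $r$ times, the set $\{\mathsf S\in\overline{\mathcal D_r}:\mathsf S_{\mathcal B}=0\}$ has dimension at most $r$. Consequently, $\mathcal V_r$ contains no subspace $\mathbb R^{\mathcal A}$ with $|\mathcal A|=r+1$.*

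The proof is given in Section A.1.

### 2.3. Limit points

The closure of $\mathcal V_r$ can contain such a subspace. Put $\kappa=\gcd(n_2-n_1,\dots,n_m-n_1)$.

**Lemma 2.3.** *We always have $\mathcal L_r\subset\overline{\mathcal V_r}$. If $n_1,\dots,n_r$ are not consecutive terms of $n_1+\kappa\mathbb Z$, then $\overline{\mathcal V_r}$ contains a subspace $\mathbb R^{\mathcal A}$ with $|\mathcal A|=r+1$.*

The proof is given in Section A.2.

**Lemma 2.4.** *Let $\Omega$ contain $r$ consecutive times. Consider a sequence $\mathsf S\in\mathcal Z(a)$ such that $\mathsf S_\Omega\to\mathbf y$ and $a\to z^i\beta$, where $\beta(0)\neq0$ and $\deg\beta=r-i-l$. Write $\mathsf S=\mathsf U+\mathsf Y+\mathsf U'$ according to the roots of $a$ that tend to zero, to the roots of $\beta$, and to infinity. Then, along a subsequence,*
$$
\mathsf U_\Omega\to\mathbf u,\qquad \mathsf Y\to\mathsf Y^*\in\mathcal Z(\beta),\qquad \mathsf U'_\Omega\to\mathbf u'.
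$$
*The vector $\mathbf u$ vanishes after any $i$ consecutive observed times, and $\mathbf u'$ vanishes before any $l$ consecutive observed times.*

*Proof.* On an observed window of length $r$, the three spaces containing the components converge to the three summands of (2.1). Hence all components are bounded on this window.

Running the recurrences shows that $\mathsf Y$ is bounded everywhere, $\mathsf U$ to the right of the window, and $\mathsf U'$ to the left of it. At each observed time at least two components are bounded, so all three are. The last assertion holds because $\mathsf U$ satisfies a forward recurrence of order $i$ whose coefficients tend to zero, and symmetrically for $\mathsf U'$. ∎

## 3. Solvability for all data

### 3.1. A bound in terms of boundary data

The parameterizations in [1] use $r$ *boundary data*, divided between the two ends in a way that depends on the GLRR. The union of these sets of times is
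$$
\mathcal E=[0,r)\cup[N-r,N).
$$
Let $K_r(N)$ be the supremum of $\|\mathsf S\|_\infty$ over all $\mathsf S\in\overline{\mathcal D_r}$ with $\|\mathsf S_{\mathcal E}\|_\infty\le1$.

**Theorem 3.1.** *We have $K_r(N)\le(2N)^{r-1}$. For fixed $r$ and $N\to\infty$,*
$$
K_r(N)=\frac{1+o(1)}{(r-1)!}\Big(\frac{2N}{\pi}\Big)^{r-1}.
$$

The proof is given in Section A.3. This is a two-sided relative of Turán's lemma. Bounds that use only the first $r$ values must depend on the largest modulus of a root (see [10]), whereas here the roots are arbitrary.

### 3.2. The criterion

Let $\mu(\mathsf X)$ be the smallest value of $\|\mathsf S\|_\infty$ among the solutions of (1.1), with $\mu(\mathsf X)=\infty$ if there are none.

**Theorem 3.2.** *For any $\Omega$ with $m>2r$, the following statements are equivalent.*

*(a) The first $r$ and the last $r$ values are observed, that is, $\mathcal E\subset\Omega$.*

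*(b) Problem (1.1) has a solution for every $\mathsf X\in\mathbb R^\Omega$.*

*(c) For Gaussian data, $\mathbb E\,\mu(\mathsf X)^k<\infty$ for all $k\ge1$.*

*Proof.* Under (a), Theorem 3.1 shows that minimizing sequences are bounded, which gives (b). Comparison with the zero signal gives $\|\mathsf S_\Omega\|\le2\|\mathsf X\|$ for each solution. Hence $\mu(\mathsf X)\le C\|\mathsf X\|$, and (c) follows.

Let (a) fail. We claim that $\mathcal V_r$ is not closed. If the first $r$ or the last $r$ observed times are not consecutive terms of $n_1+\kappa\mathbb Z$, this follows from Lemma 2.2 and Lemma 2.3 or its mirror version.

Otherwise both groups are consecutive terms. By symmetry, we may assume that $[0,r)\not\subset\Omega$, so that $r\le n_r<N-r$. The vector $\mathbf e_{n_r}$ belongs to $\overline{\mathcal V_r}$ by Lemma 2.3. It vanishes at the last $r$ observed times, so it does not belong to $\mathcal V_r$ by Lemma 2.1. The claim is proved.

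Take $\mathbf y\in\overline{\mathcal V_r}\setminus\mathcal V_r$. For $\mathsf X=\mathbf y$ the infimum is zero and is not attained, so (b) fails.

Let $\delta(R)$ be the distance from $\mathbf y$ to the compact set $\{\mathsf S_\Omega:\mathsf S\in\overline{\mathcal D_r},\ \|\mathsf S\|_\infty\le R\}$. The function $1/\delta$ is finite and semialgebraic. Such a function grows at most polynomially [11, Section 2.6], so $\delta(R)\ge R^{-\gamma}$ for some $\gamma>0$ and all large $R$.

If $\|\mathsf X-\mathbf y\|<\delta(R)/2$, then every solution satisfies $\|\mathsf S_\Omega-\mathbf y\|<\delta(R)$, and therefore $\mu(\mathsf X)>R$. This event has probability at least $cR^{-\gamma m}$, so (c) fails. ∎

Some lower bound on $m$ is necessary, since for $m\le r$ all data are fitted exactly.

## 4. Solvability for almost all data

### 4.1. Series that grow inside the first gap

Let the first gap be $[p,M)$ with $p<r$. Put $j=p+1$, so that $j\le M$, and suppose that $[M,M+j)\subset\Omega$.

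Take $\mathbf x\in\mathbb R^p$, $\mathbf v=(v_0,\dots,v_p)^{\mathrm T}$ and a real monic polynomial $\alpha$ of degree $j$. Define $\Psi(\mathbf x,\mathbf v,\alpha)\in\mathbb R^\Omega$ as follows. Before the gap it equals $\mathbf x$. After the gap it is the restriction of the sequence that starts with $\mathbf v$ at time $M$ and is continued by the recurrence $\alpha$.

Every $\mathsf U\in\mathcal Z(\alpha)$ has a restriction of this form. If $q(z)=\sum_kq_kz^k$ is the remainder of $z^M$ modulo $\alpha$, then
$$
v_i=u_{M+i}=\sum_{k=0}^pq_ku_{i+k},\qquad 0\le i\le p.\tag{4.1}
$$

Let $\mathbf J$ be the $j\times j$ matrix with ones on the antidiagonal and zeros elsewhere. When $M=j$, the gap consists of one value. Then the matrix $(u_{i+k})$ equals $u_p\mathbf J+\mathbf H$, where $\mathbf H$ depends only on $\mathbf x$ and $\mathbf v$. Identifying polynomials with coefficient vectors, we can rewrite (4.1) for large $|u_p|$ as
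$$
\alpha=z^j-t(\mathbf J+t\mathbf H)^{-1}\mathbf v,\qquad t=1/u_p.\tag{4.2}
$$

**Lemma 4.1.** *Let $v_p\ne0$. For small $|t|$ there are real monic polynomials $\alpha_t$ of degree $j$, analytic in $(t,\mathbf x,\mathbf v)$, such that $\alpha_0=z^j$ and $\Psi(\mathbf x,\mathbf v,\alpha_t)\in\mathcal V_j$ for $t\neq0$. If $M=j$, they are given by (4.2). If $M>j$, then $\alpha_t=z^j+tz^p+O(t^2)$. In particular, $\mathcal L_{2j-1}\subset\overline{\mathcal V_j}$.*

Next we describe all signals near one limit point. Let $\mathsf Y^\circ\in\mathcal C_{r-j}$ have the values $\sum_{k=1}^{r-j}k^n$, and put
$$
\beta^\circ=\prod_{k=1}^{r-j}(z-k),\qquad \mathbf y^\circ=\mathbf e_{M+p}+\mathsf Y^\circ_\Omega\in\overline{\mathcal V_r}.
$$

**Lemma 4.2.** *Suppose also that $\Omega$ contains $2r-j$ consecutive times later than $M+p$. Consider a sequence $\mathsf S\in\overline{\mathcal D_r}$ with $\mathsf S_\Omega\to\mathbf y^\circ$. Then eventually $\mathsf S=\mathsf U+\mathsf Y$, where*
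$$
\mathsf Y\to\mathsf Y^\circ\ \text{in }\mathcal C_{r-j},\qquad \mathsf U\in\mathcal Z(\alpha),\qquad\alpha\to z^j,\qquad \mathsf U_\Omega\to\mathbf e_{M+p}.
$$
*Moreover, $|u_p|\to\infty$, and $\alpha$ divides $z^M-\Lambda(z)/u_p$, where $\deg\Lambda\le p$ and $\Lambda\to1$.*

Both lemmas are proved in Section A.4.

### 4.2. One gap near each end

Call the left end *regular* if $[0,r)\subset\Omega$ or if at most one gap precedes $n_{2r}$. Regularity of the right end is the mirror condition.

**Theorem 4.1.** *If both ends are regular, then (1.1) has a solution for Lebesgue-almost every $\mathsf X$. In particular, this holds if there is only one gap.*

The proof is given in Section A.5. It uses the fact that $t$ in Lemma 4.1 takes both signs, so that the model continues through its generic missing limit points.

### 4.3. Two gaps

A second gap can hide all terms of first order in $t$. The missing limit points then lie on a cusp, as in the plane example of [9, Section 4].

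**Theorem 4.2.** *Let $1\le j\le r$ and $N>2r+2j$, and let the missing times be $\{j-1\}\cup[2j,3j)$. Then (1.1) has no solution on a non-empty open set of data.*

The proof is given in Section A.6. For $j=1$, only the first and the third values are missing. For $j=r$, the last $r$ values are observed and only one gap precedes $n_{2r-1}$. Thus $n_{2r}$ cannot be replaced by $n_{2r-1}$ in Theorem 4.1, for any $r$.

### 4.4. Tails of the imputed values

**Theorem 4.3.** *Let the first gap be $[p,M)$ with $p<r$, and let $[M,M+2r)\subset\Omega$. For Gaussian data there is $c>0$ such that*
$$
\mathbb P\big(\text{every solution of (1.1) has }|s_p|>R\big)\ge cR^{-(p+1)/M},\qquad R\ge1.
$$
*In particular, $\mathbb E\,\mu(\mathsf X)=\infty$.*

The proof is given in Section A.7.

**Remark 4.1.** Consider the forecast $h$ steps ahead from $m>2r$ consecutive observations. It exists almost surely by Theorem 4.1. By the mirror version of Theorem 4.3 with $p=0$ and $M=h$, its absolute moment of order $1/h$ is infinite. This holds for every true signal and every positive noise level, although $c$ can be very small when the noise is weak.

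## 5. Conclusion

For $m>2r$, solvability of (1.1) for all data is decided by the first $r$ and the last $r$ positions alone. If these are observed, gaps elsewhere are filled with an amplification of at most $(2N)^{r-1}$ relative to the fitted boundary values. If one of them is missing, some data have no estimate, and some moment of the estimate under Gaussian noise is infinite.

Almost sure solvability is a finer property: it survives any single gap but can be destroyed by two missing values. Our sufficient condition for it has an optimal threshold. We have not classified all patterns with this property, and we have not treated the range $r<m\le2r$.

## A. Proofs

### A.1. Proof of Lemma 2.2

It suffices to bound the complex dimension of the corresponding set of complex series. In (2.1), fix $i$, $l$ and the multiplicities $\nu_1,\dots,\nu_s$ of the distinct non-zero roots $t_1,\dots,t_s$. There are finitely many such choices.

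Put $\mathcal F_k=\{(P(n)t_k^n)_n:\deg P<\nu_k\}$. Let $\mathcal U_k\subset\mathbb C^{\mathcal B}$ be the restriction to $\mathcal B$ of the sum of $\mathcal F_1,\dots,\mathcal F_k$ and the two end summands of (2.1). Call $k$ *exceptional* if the map $\mathcal F_k\to\mathbb C^{\mathcal B}/\mathcal U_{k-1}$ is not injective.

Fix $t_1,\dots,t_{k-1}$. Since $\dim\mathcal U_{k-1}\le r-\nu_k$, there are $\nu_k$ independent functionals annihilating $\mathcal U_{k-1}$. Regard them as polynomials $f=\sum_{n\in\mathcal B}f_nz^n$.

The series $n(n-1)\cdots(n-d+1)t_k^{n-d}$, $0\le d<\nu_k$, form a basis of $\mathcal F_k$, on which $f$ takes the values $f^{(d)}(t_k)$. So if $k$ is exceptional, the Wronskian of the chosen polynomials vanishes at $t_k$. This Wronskian is a non-zero polynomial, which leaves finitely many possibilities for $t_k$.

Now prescribe which indices are exceptional, and let $g$ be the number of the others. The corresponding tuples $(t_1,\dots,t_s)$ form a constructible set of dimension at most $g$. For each tuple, $\dim\mathcal U_s\ge g$, so the series in $\mathcal Z(a)$ vanishing on $\mathcal B$ form a space of dimension at most $r-g$. The total dimension is at most $r$.

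Finally, if $|\mathcal A|=r+1$, then $\Omega\setminus\mathcal A$ contains a set $\mathcal B$ of $r$ times. The series vanishing on $\mathcal B$ form a set of dimension at most $r$, so their restrictions cannot cover $\mathbb R^{\mathcal A}$. ∎

### A.2. Proof of Lemma 2.3

*Adding one coordinate.* Suppose that $\mathbb R^{\mathcal A}\subset\overline{\mathcal V_k}$, and let $n_*=\min(\Omega\setminus\mathcal A)$. Modulo $\mathbb R^{\mathcal A}$, the exponential $(t^{n-n_*})_{n\in\Omega}$ tends to $\mathbf e_{n_*}$ as $t\to0$. Hence $\mathbb R^{\mathcal A\cup\{n_*\}}\subset\overline{\mathcal V_{k+1}}$. Starting from the empty set, we obtain $\mathcal L_r\subset\overline{\mathcal V_r}$.

*Reduction.* Put $\tilde n_i=(n_i-n_1)/\kappa$. Under the hypothesis of the second assertion, there is $k\in[1,r)$ with $\tilde n_i=i-1$ for $i\le k$ and $\tilde n_{k+1}>k$. By the first step, it suffices to find a coordinate subspace of dimension $k+2$ in $\overline{\mathcal V_{k+1}}$.

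Let a real sequence $(f_n)_{n\ge0}$ satisfy a real monic recurrence of order $k+1$ without negative roots. Then $(f_{\tilde n_i})_i\in\overline{\mathcal V_{k+1}}$. Indeed, keep the initial values and perturb the recurrence so that its roots are distinct and lie outside $(-\infty,0]$. Their principal $\kappa$-th roots define a real series on the original time scale.

*A family of recurrences.* We construct an analytic family of such recurrences, with a parameter $\theta$. Let $g_n(\theta)$ be the solution with initial values $(0,\dots,0,1)$. We need a point $\theta_0$ that is a simple zero of $g_{\tilde n_{k+1}}$ but not a zero of all the $g_{\tilde n_i}$.

For $k=1$, take $z^2-2z\cos\theta+1$, so that $g_n=\sin n\theta/\sin\theta$. The point $\theta_0=\pi/\tilde n_2$ is suitable, because $\tilde n_2\ge2$ and the $\tilde n_i$ have greatest common divisor one.

For $k\ge2$, take $z^{k-2}(z-\varepsilon)(z^2-2z\cos\theta+1)$ with a small $\varepsilon>0$. Writing $d=n-k+1\ge2$, we have
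$$
g_n(\theta)\sin\theta=\sum_{i=0}^{d-1}\varepsilon^i\sin\big((d-i)\theta\big).
$$
Let $2\le d_1<d_2$ correspond to $\tilde n_{k+1}$ and $\tilde n_{k+2}$. For $d=d_1$, this sum has a simple zero
$$
\theta_0=\frac{\pi}{d_1}+\frac{\varepsilon}{d_1}\sin\frac{\pi}{d_1}+O(\varepsilon^2).
$$
For $d=d_2$, its value at $\theta_0$ is $\sin(\pi d_2/d_1)+O(\varepsilon)$. If $d_1$ divides $d_2$, this value is $\pm\varepsilon(d_2/d_1-1)\sin(\pi/d_1)+O(\varepsilon^2)$. In either case it is non-zero for small $\varepsilon$, which we now fix.

*Passing to the limit.* Put $n'=\tilde n_{k+1}$, and let $n''>n'$ be the smallest $\tilde n_i$ with $g_{\tilde n_i}(\theta_0)\ne0$. For $\lambda\in\mathbb R$ and $t\downarrow0$, consider
$$
f_n=t^{\,n-n''}g_n\big(\theta_0+\lambda t^{\,n''-n'}\big).
$$
Its values at $n'$ and $n''$ tend to $\lambda g'_{n'}(\theta_0)$ and $g_{n''}(\theta_0)$. Its values at all other $\tilde n_i$ tend to zero.

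The roots of its recurrence are $O(t)$ and are not negative. We may add the solution of this recurrence with initial values $(x_0,\dots,x_{k-1},0)$, whose later values tend to zero. Since $\overline{\mathcal V_{k+1}}$ is closed and invariant under scalar multiplication, it contains the required subspace. ∎

### A.3. Proof of Theorem 3.1

The upper bounds are proved for complex series. For $r=1$ the sequence $|s_n|$ is monotone, and $K_1(N)=1$. Let $r\ge2$ and $\|\mathsf S_{\mathcal E}\|_\infty\le1$.

*The uniform bound.* If $t$ is a root of the GLRR with $|t|\le1$, then $s_{n+1}-ts_n$ satisfies a GLRR of order $r-1$. Its first and last $r-1$ values have modulus at most $2$. By induction,
$$
|s_{n+1}-ts_n|\le2(2N)^{r-2}.\tag{A.1}
$$
Such a root exists, possibly after time reversal. Therefore $|s_n|\le1+2(N-1)(2N)^{r-2}\le(2N)^{r-1}$.

*Localization of the roots.* For the asymptotic upper bound, it suffices to consider sequences with $N\to\infty$ and $\|\mathsf S\|_\infty\ge\varepsilon N^{r-1}$, where $\varepsilon>0$ is fixed. Let $|s_n|$ be maximal at $n_*$, which lies outside $\mathcal E$.

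Apply (A.1) at $n_*-1$ to the roots with $|t|\le1$, and its mirror version to the others. This gives $|t|=1+O(1/N)$ for all roots. So (A.1) holds for all of them up to a constant factor, and at $n_*$ it gives $t=s_{n_*+1}/s_{n_*}+O(1/N)$.

Multiply $s_n$ by a suitable $e^{-\mathrm in\theta}$ and pass to a subsequence. The roots then have the form $1+(\lambda_k+o(1))/N$, $1\le k\le r$.

*The limit function.* Let $\Delta$ be the forward difference. The vectors $\mathbf f_n=(N^{d+1-r}\Delta^ds_n)_{0\le d<r}$ satisfy $\mathbf f_{n+1}=(\mathbf I+\mathbf A_N/N)\mathbf f_n$, where $\mathbf A_N$ tends to the companion matrix of $\prod_k(\lambda-\lambda_k)$. At $n=0$ and $n=N-r$ we have $|\Delta^ds_n|\le2^d$.

Hence, along a subsequence, $N^{1-r}s_n-f(n/N)\to0$ uniformly, where $\prod_k(\frac{d}{dx}-\lambda_k)f=0$. The derivatives of $f$ of orders $0,\dots,r-2$ vanish at $0$ and $1$. The numbers $c_0=f^{(r-1)}(0)$ and $c_1=f^{(r-1)}(1)$ have modulus at most $2^{r-1}$.

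Since $f\ne0$, uniqueness for the differential equation gives $c_0c_1\ne0$ and $f(x+1)=(c_1/c_0)f(x)$. The Laplace transform of $f$ is $c_0/\prod_k(\lambda-\lambda_k)$, so each root occurs in $f$ with its full multiplicity. The relation between $f(x+1)$ and $f(x)$ therefore forces the $\lambda_k$ to be distinct, with $e^{\lambda_k}=c_1/c_0$.

Order them by imaginary part, so that $|\lambda_k-\lambda_l|\ge2\pi|k-l|$. For $0\le x\le1$,
$$
|f(x)|=\Big|\sum_{k=1}^r\frac{c_0e^{\lambda_kx}}{\prod_{l\ne k}(\lambda_k-\lambda_l)}\Big|
\le\frac{|c_0|^{1-x}|c_1|^x}{(2\pi)^{r-1}}\sum_{k=1}^r\frac1{(k-1)!\,(r-k)!}
\le\frac{(2/\pi)^{r-1}}{(r-1)!}.
$$

*Sharpness.* Take the real recurrence with roots $\exp\big(\mathrm i\pi(r+1-2k)/(N-r)\big)$, $1\le k\le r$, and initial values $s_n=(-1)^{r-1-n}$, $0\le n<r$. Then $s_{n+N-r}=(-1)^{r-1}s_n$, so $\|\mathsf S_{\mathcal E}\|_\infty=1$. Here $c_0=2^{r-1}$, and the limit function is
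$$
f(x)=\frac{(2/\pi)^{r-1}}{(r-1)!}\sin^{r-1}(\pi x).
$$
It attains the bound at $x=1/2$. ∎

### A.4. Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* If $M=j$, formula (4.2) says that the sequence $(\mathbf x,1/t,\mathbf v)$ satisfies the recurrence $\alpha_t$. Its continuation is the required series.

Let $M>j$. Dividing $\mathbf x$ and $\mathbf v$ by $v_p$, we may assume that $v_p=1$. Let $\Lambda$ be a real polynomial of degree at most $p$ close to $\mathbf{Jv}$, so that $\Lambda(0)$ is close to $1$. Let $\varphi$ be the local inverse of $z\mapsto z\Lambda(z)^{-1/M}$ at zero. Put
$$
\zeta_k=e^{\mathrm i\pi(p-2k)/M},\qquad\alpha=\prod_{k=0}^p\big(z-\varphi(t\zeta_k)\big),\qquad c=(-1)^pt^M.
$$
The $\zeta_k$ are distinct, form a set closed under conjugation, and satisfy $\zeta_k^M=(-1)^p$. So for small real $t\ne0$, the polynomial $\alpha$ is real and divides $z^M-c\Lambda$.

Let $\mathsf U\in\mathcal Z(\alpha)$ have initial values $(\mathbf x,1/c)$. The series $c\mathsf U$ extends analytically to $t=0$, where it equals $\mathbf e_p$. By (4.1),
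$$
u_{M+i}=\sum_{k=0}^p\Lambda_k\,c\,u_{i+k},\qquad 0\le i\le p.
$$
These values are therefore analytic in $(t,\mathbf x,\Lambda)$ and equal $\Lambda_{p-i}$ at $t=0$. By the implicit function theorem, $\Lambda$ can be chosen analytically so that they equal $v_i$. Then $\mathsf U_\Omega=\Psi(\mathbf x,\mathbf v,\alpha)$, and
$$
\alpha=z^j-\sigma tz^p+O(t^2),\qquad\sigma=\sum_k\zeta_k=\frac{\sin(\pi j/M)}{\sin(\pi/M)}\ne0.
$$
It remains to rescale $t$. The last assertion of the lemma holds because the vectors $\Psi(\mathbf x,\mathbf v,z^j)$ with $v_p\ne0$ are dense in $\mathcal L_{2j-1}$. ∎

*Proof of Lemma 4.2.* Choose a GLRR of unit norm for each $\mathsf S$. It suffices to treat subsequences along which it converges to some $z^i\beta$ and the limits in Lemma 2.4 exist. Thus $\mathbf y^\circ=\mathbf u+\mathsf Y^*_\Omega+\mathbf u'$.

On the given window of length $2r-j$, the vector $\mathbf y^\circ$ equals $\mathsf Y^\circ$. The limit GLRR therefore annihilates $\mathsf Y^\circ$ at $r-j$ consecutive positions. By the Vandermonde determinant, $\beta^\circ$ divides $\beta$.

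Suppose that $i\le p$. Then $\mathbf u$ is supported in $[0,i)$, and $\mathbf u'$ vanishes before the last $l$ times of the window. So $\mathsf Y^*-\mathsf Y^\circ\in\mathcal Z(\beta)$ has $2r-j-l\ge\deg\beta$ consecutive zeros and is zero. This contradicts the value of $\mathbf y^\circ$ at time $M+p$.

Hence $i\ge j$. Counting roots gives $i=j$, $l=0$ and $\beta$ proportional to $\beta^\circ$. Now $\mathbf u$ vanishes from time $M+j$ on, so $\mathsf Y^*=\mathsf Y^\circ$ and $\mathbf u=\mathbf e_{M+p}$.

If $u_p$ were bounded along a subsequence, the recurrence would give $u_{M+p}\to0$, which is false. So $|u_p|\to\infty$ and $\mathsf U/u_p\to\mathbf e_p$. The matrix $(u_{i+k}/u_p)$ tends to $\mathbf J$, and (4.1) shows that $\Lambda=u_pq$ tends to the polynomial $1$. ∎

### A.5. Proof of Theorem 4.1

Let $p$ be the number of observed values before the first gap ($p=N$ if there is none). For $0\le i\le r$, put $d(i)=i$ if $i\le p$, and $d(i)=p+i$ otherwise. Define $p'$ and $d'(l)$ at the right end in the same way. If $p<r$, regularity means that $n_{p+1},\dots,n_{2r}$ are consecutive.

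*Step 1: curves through limit points.* We claim that $\mathcal L_{d(i)}\subset\overline{\mathcal V_i}$. We also claim that for $i>p$, almost every $\mathbf u\in\mathcal L_{d(i)}$ is an interior point of a smooth curve in $\overline{\mathcal V_i}$ whose velocity $\mathbf w$ at $\mathbf u$ is non-zero at time $n_{d(i)+1}$.

For $i\le p$, the inclusion follows from (2.1).

For $i=p+1=j$, use Lemma 4.1. The velocity at time $n_{2j}=M+j$ is $-v_p$ if $M>j$, and $\sum_kv_kv_{p-k}$ if $M=j$. It is non-zero for almost all $\mathbf v$.

For $i>p+1$, argue by induction and write $d=d(i)$. Keep the first $d-1$ coordinates of $\mathbf u$, and put $u_{n_d}t^{n-n_d}$ at the observed times $n\ge n_d$. For $t\neq0$, this vector lies in $\mathcal L_{d-1}+\mathcal V_1\subset\overline{\mathcal V_i}$. Since $d+1\le2r$, we have $n_{d+1}=n_d+1$, and the velocity at this time is $u_{n_d}$.

*Step 2: reduction to finitely many manifolds.* Let (1.1) have no solution, and let $\mathbf y$ be a point of $\overline{\mathcal V_r}$ nearest to $\mathsf X$. Then $\mathbf y\notin\mathcal V_r$. Regularity provides $r$ consecutive observed times, so Lemma 2.4 gives
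$$
\mathbf y=\mathbf u+\mathsf Y_\Omega+\mathbf u',\qquad(\mathbf u,\mathsf Y,\mathbf u')\in\mathcal G=\mathcal L_{d(i)}\times\mathcal C_\rho\times\mathcal L'_{d'(l)},\qquad i+\rho+l\le r.
$$
If $i\le p$ and $l\le p'$, then $\mathbf y\in\mathcal V_r$ by (2.1). By symmetry, we may therefore assume that $i>p$.

Fix $(i,\rho,l)$. Let $F:\mathcal G\to\mathbb R^\Omega$ be the displayed sum. Its values lie in $\overline{\mathcal V_r}$ by Step 1.

*Step 3: the exceptional data form a null set.* Put $d=d(i)$. Since $d\le2i-1$ and $d'(l)\le2l$,
$$
d+1+2\rho\le2r-2l\le m-d'(l).
$$
Thus $n_{d+1},\dots,n_{d+1+2\rho}$ are consecutive, and both end subspaces vanish at these times. By the description of the tangent space of $\mathcal C_\rho$, the map $F$ is an immersion. Moreover, if $\beta$ governs $\mathsf Y$ and $\beta^2=\sum_kb_kz^k$, then the functional
$$
\ell_\beta(\mathbf w)=\sum_{k=0}^{2\rho}b_kw_{n_{d+1}+k}
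$$
vanishes on the image of the differential of $F$.

For the velocity $\mathbf w$ from Step 1, $\ell_\beta(\mathbf w)$ is a non-zero polynomial in the coefficients of $\beta$. Indeed, it contains the term $\beta(0)^2w_{n_{d+1}}$. So for almost every $\mathbf u$, and then for almost every $\mathsf Y$, the vector $\mathbf w$ is not tangent to $F$. Adding $\mathsf Y_\Omega+\mathbf u'$ to the curve from Step 1 gives a curve in $\overline{\mathcal V_r}$ with this velocity.

The normal bundle of $F$ is a manifold of dimension $m$. Consider its closed subset of pairs $(g,\boldsymbol\xi)$ such that $F(g)$ is a point of $\overline{\mathcal V_r}$ nearest to $F(g)+\boldsymbol\xi$. For such pairs, $\boldsymbol\xi$ is also orthogonal to $\mathbf w$, so almost every fiber of this subset lies in a proper subspace.

By Fubini's theorem the subset is null. So is its image under the smooth map $(g,\boldsymbol\xi)\mapsto F(g)+\boldsymbol\xi$. By Step 2, finitely many such images and their mirror versions contain all unsolvable data. ∎

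### A.6. Proof of Theorem 4.2

Here $p=j-1$ and $M=j$, and Lemma 4.2 applies. If $\mathsf S_\Omega\to\mathbf y^\circ$, then $\alpha=z^j-t\Lambda$, where $0\ne t=1/u_p\to0$ and $\Lambda\to1$. Thus
$$
u_{n+j}=t\sum_{k=0}^p\Lambda_ku_{n+k}.
$$
The values of $\mathsf U$ on $[j,2j)$ tend to $\mathbf v^\circ=(0,\dots,0,1)^{\mathrm T}$. Consequently, they equal $t(\mathbf v^\circ+o(1))$ on $[2j,3j)$ and $t^2(\mathbf v^\circ+o(1))$ on $[3j,4j)$, and they are $O(t^3)$ afterwards.

Since $[2j,3j)$ is missing,
$$
\mathsf S_\Omega=\mathbf b+t^2(\mathbf e+o(1)),\qquad\mathbf e=\mathbf e_{4j-1}.\tag{A.2}
$$
Here $\mathbf b=\mathbf u+\mathsf Y_\Omega$, with $\mathbf u\to\mathbf e_{2j-1}$ in $\mathcal L_{2j-1}$ and $\mathsf Y\to\mathsf Y^\circ$. By Lemma 4.1, $\mathbf b\in\overline{\mathcal V_r}$.

Put $\mathcal T=\mathcal L_{2j-1}+\mathcal Z\big((\beta^\circ)^2\big)_\Omega$. The $2(r-j)$ times starting from $4j$ are observed, and both $\mathbf e$ and $\mathcal L_{2j-1}$ vanish there. Therefore $\mathbf e\notin\mathcal T$, and $(\mathbf u,\mathsf Y)\mapsto\mathbf b$ is an immersion with tangent space $\mathcal T$ at $\mathbf y^\circ$. It follows that
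$$
\operatorname{dist}(\mathbf b-\mathbf y^\circ,\mathcal T)=o(\|\mathbf b-\mathbf y^\circ\|),\qquad
\|\mathbf b-\mathbf y^\circ\|+t^2=O(\|\mathsf S_\Omega-\mathbf y^\circ\|).\tag{A.3}
$$

Choose $\boldsymbol\xi\perp\mathcal T$ with $\langle\boldsymbol\xi,\mathbf e\rangle=1$. Suppose that the solvable data are dense. Then there are solvable data $\mathsf X=\mathbf y^\circ-\eta\boldsymbol\xi+o(\eta)$ with $\eta\downarrow0$. Let $\mathbf y=\mathsf S_\Omega$ be the restriction of a solution.

Since $\mathbf y^\circ\in\overline{\mathcal V_r}$, we have $\|\mathsf X-\mathbf y\|\le\|\mathsf X-\mathbf y^\circ\|$, so $\mathbf y-\mathbf y^\circ=O(\eta)$. Relations (A.2) and (A.3) give $\langle\boldsymbol\xi,\mathbf y-\mathbf y^\circ\rangle\ge-o(\eta)$. Hence
$$
\|\mathbf y-\mathbf y^\circ\|^2\le2\langle\mathsf X-\mathbf y^\circ,\mathbf y-\mathbf y^\circ\rangle\le o(\eta^2).
$$
By (A.3), $\mathbf b-\mathbf y^\circ=o(\eta)$, and therefore
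$$
\langle\mathsf X-\mathbf b,\mathbf y-\mathbf b\rangle=-\eta t^2(1+o(1))<0.
$$
Thus $\mathbf b\in\overline{\mathcal V_r}$ is strictly closer to $\mathsf X$ than $\mathbf y$ is. This contradiction shows that the solvable data are not dense. ∎

### A.7. Proof of Theorem 4.3

*A manifold containing the solutions.* Consider the map
$$
\Phi(\mathbf x,\mathbf v,\alpha,\mathsf Y)=\Psi(\mathbf x,\mathbf v,\alpha)+\mathsf Y_\Omega
$$
near the point $(0,\mathbf v^\circ,z^j,\mathsf Y^\circ)$, where $\mathbf v^\circ=(0,\dots,0,1)^{\mathrm T}$. The image of this point is $\mathbf y^\circ$.

At this point, the differential in $(\mathbf x,\mathbf v,\alpha)$ is an isomorphism onto the coordinate subspace of $[0,p)\cup[M,M+2j)$. The differential in $\mathsf Y$ remains injective after restriction to $[M+2j,M+2r)$. So $\Phi$ parameterizes a small embedded manifold $\mathcal M$.

If $M=j$, we replace $\mathcal M$ by its submanifold $\alpha=\alpha_t$ from (4.2), with coordinates $(\mathbf x,\mathbf v,t,\mathsf Y)$. This submanifold lies in $\overline{\mathcal V_r}$.

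Restrict $\mathsf X$ to a fixed, sufficiently small neighborhood of $\mathbf y^\circ$. Every solution satisfies $\|\mathsf S_\Omega-\mathbf y^\circ\|\le2\|\mathsf X-\mathbf y^\circ\|$. So it has the form described in Lemma 4.2, and $\mathsf S_\Omega\in\mathcal M$. In particular, $s_p=u_p+O(1)$.

Use tubular coordinates $\mathsf X=\mathbf y'+\boldsymbol\xi$, where $\mathbf y'\in\mathcal M$ and $\boldsymbol\xi$ is normal at $\mathbf y'$. For $\mathbf y\in\mathcal M$ we have $|\langle\boldsymbol\xi,\mathbf y-\mathbf y'\rangle|\le C\|\boldsymbol\xi\|\,\|\mathbf y-\mathbf y'\|^2$. As $\boldsymbol\xi$ is small,
$$
\tfrac12\|\mathbf y-\mathbf y'\|^2\le\|\mathsf X-\mathbf y\|^2-\|\boldsymbol\xi\|^2\le2\|\mathbf y-\mathbf y'\|^2.
$$
Therefore every solution satisfies
$$
\|\mathsf S_\Omega-\mathbf y'\|\le2\operatorname{dist}\big(\mathbf y',\mathcal M\cap\overline{\mathcal V_r}\big).\tag{A.4}
$$

*The case $M=j$.* By (A.4), $\mathsf S_\Omega=\mathbf y'$. With probability at least $c\varepsilon$, the coordinate $t$ of $\mathbf y'$ satisfies $0<|t|<\varepsilon$. Then $|u_p|>1/\varepsilon$, which gives the required exponent $1$.

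*The case $M>j$.* Let $\eta>0$ be a small constant, and let $0<\varepsilon\le\eta$. With probability at least $c_\eta\varepsilon^j$, the coordinate $\alpha$ of $\mathbf y'$ lies within $\eta\varepsilon$ of $z^j+\varepsilon z^p$. On this event, Lemma 4.1 bounds the right side of (A.4) by $O(\eta\varepsilon)$. So the polynomial of any solution satisfies
$$
\alpha=z^j+\varepsilon z^p+O(\eta\varepsilon),\tag{A.5}
$$
with a constant independent of $\eta$ and $\varepsilon$.

By Lemma 4.2, $\alpha$ divides $z^M-\Lambda/u_p$, where $\Lambda$ is close to $1$. Define $\varphi$ as in Section A.4, and choose $\tau\in\mathbb C$ with $\tau^M=1/u_p$. The roots of $\alpha$ are then $\varphi(\tau\omega_k)$ for $j$ distinct $M$-th roots of unity $\omega_k$.

Let $\nu\ge1$ be minimal with $\sum_k\omega_k^\nu\ne0$. The Vandermonde determinant shows that $\nu\le j$. Expand the powers of $\varphi$ in Taylor series. The power sums of the roots of $\alpha$ of orders $1,\dots,\nu-1$ are $O(|\tau|^\nu)$, while the sum of order $\nu$ has exact order $|\tau|^\nu$.

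By Newton's identities, the coefficient of $z^{j-\nu}$ in $\alpha$ has exact order $|\tau|^\nu$, and the coefficient of $z^p$ is $O(|\tau|^\nu)$. The constants are uniform, since there are finitely many choices of the $\omega_k$.

If $\nu\ge2$, then (A.5) gives $\varepsilon=O(\eta\varepsilon)$, which is impossible once $\eta$ is fixed small enough. Hence $\nu=1$ and $|\tau|=O(\varepsilon)$, so $|u_p|\ge c\varepsilon^{-M}$. Taking $\varepsilon$ to be a small multiple of $R^{-1/M}$ proves the tail bound for large $R$. Decreasing $c$ extends it to all $R\ge1$.

Finally, $j/M\le1$, so this lower bound is not integrable on $[1,\infty)$. Therefore $\mathbb E\,\mu(\mathsf X)=\infty$. ∎
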